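# What the Regularization Parameter Buys in Statistical Seriation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhull et al. [2021] estimate an $n\times d$ matrix with permuted monotone rows by running gradient descent on a least-squares objective with a quartic regularizer. In their experiments, raising the regularization parameter $\lambda$ exchanges running time for accuracy. We ask what the exchange rate is, and find that it differs exponentially between the objective and the algorithm.

For a global minimizer, the worst-case statistical cost of the relaxation has exact order $(\lambda nd)^{-1/4}$. On square matrices, the estimator is therefore minimax optimal if and only if $\lambda\gtrsim n^{2/3}$. Gradient descent started at the data has worst-case error at least of order $\log^{-6}(\lambda nd)$, even on rank-one matrices. With standard stepsizes, it cannot reach the minimax rate in fewer than $\exp(cn^{1/9})$ iterations, whatever the value of $\lambda$. Finally, for every $\lambda$ the objective can have local minimizers whose error does not vanish.

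## 1 INTRODUCTION

In statistical seriation, one observes a noisy matrix whose expected rows all become non-decreasing under one unknown ordering of the columns. The model describes, for example, reviewers who agree on the ranking of papers but use different rating scales. Least squares over all orderings is nearly minimax optimal [Flammarion et al., 2019], but it requires a combinatorial search.

Dhull et al. [2021] avoid the search by penalizing every $2\times2$ submatrix whose two rows disagree about the order of its two columns. They report that a larger penalty weight $\lambda$ gives smaller error and slower convergence. Their structural theorems concern matrices with two rows or at most three columns, and do not bound the estimation error. This leaves a basic question: **how much accuracy does a given $\lambda$ buy?**

### 1.1 PROBLEM FORMULATION

Let $n,d\ge2$ and $\mathcal C=[0,1]^{n\times d}$. Let $\mathcal M\subseteq\mathcal C$ contain the matrices whose rows are non-decreasing after a common permutation of the columns. We observe independent entries $Y_{ij}\sim\mathrm{Bernoulli}(A^*_{ij})$, where $A^*\in\mathcal M$, and write $Z=Y-A^*$. The objective of Dhull et al. is

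$$L(A)=\|A-Y\|_F^2+\lambda R(A),\qquad R(A)=\sum_{i,i'\in[n]}\sum_{j,k\in[d]}\big[(A_{ij}-A_{ik})(A_{i'j}-A_{i'k})\big]_-^2 .$$

We distinguish the *estimator* $\widehat A_\lambda$, which is any global minimizer of $L$ on $\mathcal C$, from the *algorithm*

$$A_{t+1}=\mathrm{Proj}_{\mathcal C}\big(A_t-\gamma_t\nabla L(A_t)\big),\qquad A_0=Y. \tag{1}$$

We use the normalized inner product $\langle A,B\rangle=\frac1{nd}\sum A_{ij}B_{ij}$, its norm $\|\cdot\|$, and $\|A\|_1=\frac1{nd}\sum|A_{ij}|$. The error of an estimate $A$ is $\|A-A^*\|^2$. Set

$$\mu=\lambda nd,\qquad \psi=d^{-2/3}+\frac{\log d}{n}.$$

Here $\psi$ is the rate achieved by constrained least squares. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 1.2 OUR CONTRIBUTIONS

**The regularizer.** We bound the $\ell_1$ distance to $\mathcal M$ by the fifth root of the normalized regularizer. The bound is dimension-free and its exponent is optimal (Theorem 1).

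**The estimator.** We bound the risk for all $n$, $d$ and $\lambda$, and prove that the dependence on $\lambda$ is sharp (Theorem 2).

**The algorithm.** We prove a lower bound along the entire trajectory of (1) (Theorem 3), and construct inconsistent local minimizers (Theorem 4).

For $n=d$, the results compare as follows.

| | Worst-case error for fixed $\lambda>0$ | Condition for the minimax rate $n^{-2/3}$ |
|---|---|---|
| Global minimizer | $\asymp n^{-1/2}$ | $\lambda\gtrsim n^{2/3}$ is necessary and sufficient |
| Algorithm (1) | $\gtrsim(\log n)^{-6}$ | $\lambda\ge\exp(cn^{1/9})$ is necessary |
| Worst local minimizer | $\asymp1$ | no $\lambda$ suffices |

## 2 THE REGULARIZER IN TERMS OF COLUMN PAIRS

The amount by which column $j$ exceeds column $k$ is measured by

$$W_{jk}(A)=\frac1n\sum_i(A_{ij}-A_{ik})_+^2 .$$

Put $\rho(A)=d^{-2}\sum_{j,k}W_{jk}W_{kj}$. Summing over the rows first gives $R=2n^2d^2\rho$, so

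$$\ell(A):=\frac{L(A)}{nd}=\|A-Y\|^2+2\mu\rho(A).$$

Differentiating gives $\nabla L(A)=2(A-Y)+8\mu G(A)$, where

$$G(A)_{ij}=\frac1d\sum_{k}\Big[W_{kj}(A_{ij}-A_{ik})_+-W_{jk}(A_{ik}-A_{ij})_+\Big]. \tag{2}$$

The matrix $G(A)$ has zero row sums. The map $G$ is positively homogeneous of degree three, and is unchanged when constants are added to rows.

Let $\overline W(A)=\max_{j,k}W_{jk}(A)$, which is at most $1$ on $\mathcal C$. We call positive stepsizes

$$\textit{standard}\ \text{ if }\ \gamma_t\le\frac1{8+32\mu},\qquad\qquad \textit{admissible}\ \text{ if }\ \gamma_t\le\frac1{8+32\mu\overline W(A_t)} .$$

Standard steps follow the global smoothness scale of $L$. Admissible steps may also grow as the iterate flattens. By (2), an admissible step replaces $A_{ij}$ by a convex combination of $Y_{ij}$ and the entries in row $i$ of $A$. The projection in (1) is then inactive.

## 3 RELATED WORK

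**Rates for seriation.** Flammarion et al. [2019] establish the rate $\psi$, up to logarithms, for constrained least squares. Pilliat et al. [2023] attain the minimax rate up to logarithms in polynomial time under Poisson sampling, using a different procedure. Our lower bounds thus concern the heuristic and are not a computational barrier for the problem. We know of no earlier risk bound for $\widehat A_\lambda$ or for (1).

**Penalties for order constraints.** Nearly-isotonic regression [Tibshirani et al., 2011] uses a convex penalty for a known order, and Minami [2019] bounds its risk. The closest analogue of Theorem 1 is due to Ghandehari and Janssen [2018]. For a fixed order, they bound the $\ell_1$ distance to Robinson matrices by the fourth root of a violation parameter. For binary matrices, $R$ counts induced two-edge matchings, whose absence is efficiently testable [de Joannis de Verclos, 2019]. The first step of our proof of Theorem 1 adapts the pivoting argument of Ailon et al. [2008] and van Zuylen and Williamson [2009].

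**Local optima.** In several non-convex estimation problems, all local minimizers are accurate [Loh and Wainwright, 2015, Ge et al., 2016]. Dhull et al. [2021] prove a statement of this kind for noiseless seriation when $n=2$ or $d\le3$. Theorem 4 rules out a general statistical counterpart.

## 4 THEORETICAL PROPERTIES

### 4.1 GLOBAL MINIMIZERS

The regularizer vanishes exactly on $\mathcal M$. The first result makes this quantitative.

**Theorem 1.** *From any $A\in\mathcal C$ one can compute in polynomial time a matrix $M\in\mathcal M$ with*

$$\|A-M\|_1\le6\rho(A)^{1/5}.$$

*No larger exponent is possible with a dimension-free constant. Moreover, for every $Y\in\mathcal C$ and $\mu>0$,*

$$0\le\min_{M\in\mathcal M}\|M-Y\|^2-\min_{A\in\mathcal C}\ell(A)\le19\mu^{-1/4}.$$

Appendix A proves the inequalities, and Appendix B proves optimality. The quantity $\mu^{-1/4}$ is also the statistical cost of the relaxation.

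**Theorem 2.**

*(a) For every $\lambda\ge0$ and $A^*\in\mathcal M$,*

$$\mathbb E\|\widehat A_\lambda-A^*\|^2\le C\big((1+\mu)^{-1/4}+\psi\big).$$

*(b) If $(1+\mu)^{-1/4}\ge C\psi$, there is a rank-one $A^*\in\mathcal M$ such that, with probability at least $1/2$, every global minimizer has error at least $c(1+\mu)^{-1/4}$.*

*(c) If $n\ge d^{2/3}\log d$, then for every $\lambda\ge0$,*

$$\sup_{A^*\in\mathcal M}\mathbb E\|\widehat A_\lambda-A^*\|^2\asymp d^{-2/3}+(1+\lambda nd)^{-1/4}.$$

The proof is in Appendix B. Informally, the estimator invents an order among tied columns. Once such columns are pulled apart, it can fit some of their noise without creating disagreements. The matrix in (b) is a staircase with about $\mu^{1/8}$ steps, chosen so that this gain outweighs the bias of smoothing out the steps.

### 4.2 GRADIENT DESCENT AND LOCAL MINIMIZERS

The algorithm does not inherit this polynomial rate.

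**Theorem 3.** *Let $N\ge2$ satisfy $(\log N)^4\log(nd)\le c\min(n,d)$. There is a rank-one $A^*\in\mathcal M$ such that, with probability at least $1-1/(nd)$, the iterates (1) satisfy*

$$\|A_t-A^*\|^2\ge\frac{c}{(\log N)^6}$$

*simultaneously in all of the following cases:*

*(a) the stepsizes are admissible, $1+4\mu\le N$, and $t$ is arbitrary;*

*(b) the stepsizes are standard, $t+1\le N$, and $\lambda$ is arbitrary.*

The proof is in Appendix C. Because the bound is simultaneous, it survives data-dependent tuning of $\lambda$, the stepsizes and the stopping time within these ranges. The instance itself is easy: its rows are identical, so column averages have risk at most $1/n$.

For $n=d$, take $\log N$ to be a small multiple of $n^{1/9}$. With standard stepsizes, a worst-case risk of $O(n^{-2/3})$ then requires both $\lambda$ and the number of iterations to be $\exp(\Omega(n^{1/9}))$.

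The mechanism is that, on sparse data, the weights $W_{jk}$ are nearly equal. Then (2) contracts each row toward its mean, treating signal and noise alike. The next result shows that this collapsed state can also be stable.

**Theorem 4.** *Suppose $\min(n,d)\ge C\log(nd)$. There is a rank-one $A^*\in\mathcal M$ such that the following hold for all $\lambda\ge0$ simultaneously, with probability at least $1-1/(nd)$.*

*(a) The objective has a local minimizer in $\mathcal C$ with error at least $c$.*

*(b) If gradient descent with standard stepsizes starts at the matrix of row means of $Y$, then every iterate has error at least $c$.*

The proof is in Appendix D. The entries of this $A^*$ take two values, both independent of $n$, $d$ and $\lambda$.

## 5 CONCLUSIONS AND DISCUSSION

With polynomially large $\lambda$, the quartic objective is statistically as good as constrained least squares. Plain gradient descent on it attains no polynomial worst-case rate for any such $\lambda$.

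These are worst-case results for full observations, and the constants are not optimized. Theorem 3 does not cover momentum, which Dhull et al. use in their simulations, or steps beyond the admissible range. We do not claim that its exponent $6$ is sharp. It remains open whether (1) is uniformly consistent, at some slow rate, for a suitable choice of $\lambda$.

## A PROOF OF THEOREM 1

We prove a localized version, which is also needed for Theorem 2(b). Functions act on matrices entrywise.

**Lemma 5.** *From $A\in\mathcal C$ one can compute in polynomial time a matrix $M\in\mathcal M$ with the following property. For every non-decreasing $1$-Lipschitz $\phi:[0,1]\to[0,\tau]$ and every set $S$ of at most $\alpha nd$ entries,*

$$\|(\phi(A)-\phi(M))\mathbf 1_S\|_1\le6\big(\alpha^2\tau\rho(A)\big)^{1/5}.$$

*Proof.* **Step 1: ordering the columns.** By Minkowski's inequality, $W_{jk}^{1/2}\le W_{jl}^{1/2}+W_{lk}^{1/2}$. Hence

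$$W_{jk}^2\le8(W_{jl}^2+W_{lk}^2).$$

Form a tournament on the columns, orienting each pair $j\to k$ so that $W_{jk}\le W_{kj}$. Put $m_{jk}=\min(W_{jk},W_{kj})^2$.

To order a set of columns, choose a pivot $l$, place its in-neighbors before it and its out-neighbors after it, and recurse on both sides. Placing $j$ before $k$ costs $W_{jk}^2$. Every pair settled by this pivot costs $m_{jk}$, except possibly the pairs in

$$\mathcal T_l=\{(j,k):j\to l\to k\to j\}.$$

Counting by directed triangles within the current set gives

$$\sum_l\sum_{(j,k)\in\mathcal T_l}W_{jk}^2\le8\sum_l\sum_{(j,k)\in\mathcal T_l}(m_{jl}+m_{lk})=16\sum_l\sum_{(j,k)\in\mathcal T_l}m_{jk}.$$

We can therefore always choose a pivot with $\sum_{\mathcal T_l}W_{jk}^2\le16\sum_{\mathcal T_l}m_{jk}$. Each pair is settled exactly once. After relabeling the columns in the resulting order,

$$\sum_{j<k}W_{jk}^2\le16\sum_{j<k}m_{jk}\le8d^2\rho. \tag{3}$$

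**Step 2: fitting the rows.** Let $M$ be the row-wise isotonic regression of $A$ in this order. The min-max formula [Barlow et al., 1972] states that

$$M_{il}=\min_{b\ge l}\max_{a\le l}\ \mathrm{mean}(A_{ia},\dots,A_{ib}).$$

In particular, $M\in\mathcal M$. Fix $w>0$ and let $h=\lfloor wd\rfloor$. Set $M_{il}=1$ for $l>d$, and define $U_{ij}=(A_{ij}-M_{i,j+h})_+$.

If $j+h>d$, then $U_{ij}=0$. Otherwise the formula gives $b\ge j+h$ with $\mathrm{mean}(A_{ij},\dots,A_{ib})\le M_{i,j+h}$. By Jensen's inequality,

$$U_{ij}^2\le\frac1{b-j+1}\sum_{k=j}^b(A_{ij}-A_{ik})_+^2\le\sum_{k>j}\frac{(A_{ij}-A_{ik})_+^2}{\max(k-j,wd)} .$$

Since $\sum_{s\ge1}\max(s,wd)^{-2}\le2/(wd)$, the Cauchy–Schwarz inequality and (3) give

$$\|U\|^2\le\frac1d\sum_{j<k}\frac{W_{jk}}{\max(k-j,wd)}\le\frac1d\sqrt{8d^2\rho}\,\sqrt{2/w}=4\sqrt{\rho/w}.$$

Next,

$$\phi(A_{ij})-\phi(M_{ij})\le U_{ij}+\big[\phi(M_{i,j+h})-\phi(M_{ij})\big].$$

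The bracket is non-negative, and its sum over $j$ is at most $h\tau$ by telescoping. Thus

$$\|(\phi(A)-\phi(M))_+\mathbf 1_S\|_1\le2\sqrt\alpha\,(\rho/w)^{1/4}+w\tau.$$

The negative part obeys the same bound. Indeed, replacing $A$ by $1-A$ and reversing the columns preserves (3) and commutes with isotonic regression. Add the two bounds and choose $w\tau=(\alpha^2\tau\rho)^{1/5}$. Degenerate cases follow by taking limits. ∎

Taking $\phi(x)=x$ and $\alpha=\tau=1$ gives the first inequality of Theorem 1. For the second, we use

$$a\rho^{1/5}-2\mu\rho\le a\,(a/2\mu)^{1/4}\qquad(a>0), \tag{4}$$

which holds because the left side is positive only when $\rho^{1/5}<(a/2\mu)^{1/4}$. Since $x^2$ is $2$-Lipschitz on $[-1,1]$,

$$\|M-Y\|^2\le\|A-Y\|^2+12\rho(A)^{1/5}\le\ell(A)+19\mu^{-1/4}.$$

The gap is non-negative because $\rho=0$ on $\mathcal M$.

## B PROOF OF THEOREM 2

### B.1 UPPER BOUND

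We start with a standard chaining estimate, of the kind used by Flammarion et al. [2019].

**Lemma 6.** *With probability at least $1-2e^{-nd^{1/3}}$, every $M\in\mathcal M$ satisfies*

$$2\langle Z,M-A^*\rangle\le\tfrac12\|M-A^*\|^2+C\psi.$$

*Proof.* Monotone functions with values in $[0,1]$ have $L^2$ metric entropy at most $C/\epsilon$ under any probability measure [van der Vaart and Wellner, 1996, Theorem 2.7.5]. Hence $\mathcal M$ has metric entropy at most $d\log d+Cn/\epsilon$ in $\|\cdot\|$.

The process $\langle Z,M\rangle$ has sub-Gaussian increments for the metric $\|\cdot\|/\sqrt{nd}$. Dudley's tail bound [Vershynin, 2018, Theorem 8.1.6] gives, with probability at least $1-2e^{-u^2}$,

$$\sup_{M\in\mathcal M:\ \|M-A^*\|\le r}\langle Z,M-A^*\rangle\le\frac C{\sqrt{nd}}\Big(\int_0^r\sqrt{d\log d+n/\epsilon}\,d\epsilon+ru\Big).$$

For $u^2=nd\psi$ and $r\ge\sqrt\psi$, the right side is at most $Cr\sqrt\psi$. Apply this at $r=2^s\sqrt\psi$ for $0\le s\le\lceil\log_2d\rceil$. The total failure probability is at most $4de^{-nd\psi}\le2e^{-nd^{1/3}}$. On the remaining event,

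$$\langle Z,M-A^*\rangle\le C\sqrt\psi\,\big(\|M-A^*\|+\sqrt\psi\big)$$

for all $M\in\mathcal M$, which implies the claim. ∎

Work on this event. For $A\in\mathcal C$, take $M$ from Lemma 5 and put $\Delta=\|A-M\|_1$. We have

$$\ell(A)-\ell(A^*)=\|A-A^*\|^2-2\langle Z,A-A^*\rangle+2\mu\rho(A).$$

Also $\langle Z,A-M\rangle\le\Delta$ and $\|M-A^*\|^2\le\|A-A^*\|^2+2\Delta$. Therefore

$$\ell(A)-\ell(A^*)\ge\tfrac12\|A-A^*\|^2+2\mu\rho(A)-3\Delta-C\psi. \tag{5}$$

At a global minimizer, the left side is non-positive. Using $\Delta\le6\rho^{1/5}$ and (4) gives error at most $C(\mu^{-1/4}+\psi)$. The error never exceeds $1$, and the failure probability is at most $C\psi$. This proves (a).

### B.2 LOWER BOUND

Write $\nu=\mu^{-1/4}$. First assume $C_0\psi\le\nu\le\nu_0$, where $C_0$ is a large absolute constant and $\nu_0\le1/16$ is a small one, fixed below. Let

$$J=\lceil2/\nu\rceil,\qquad K=\lceil\sqrt{32J}\,\rceil.$$

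Then $K\le J\le3/\nu\le3d/C_0$ and $K\le11\nu^{-1/2}$. Define the true matrix and a competitor by

$$A^*_{ij}=\frac14+\frac{\lfloor K(j-1)/d\rfloor}{2K},\qquad A'_{ij}=\frac14+\frac{\lfloor J(j-1)/d\rfloor+Y_{ij}}{2J}.$$

**Step 1: the competitor has a low objective.** Both entries lie within $1/(2K)$ of $\frac14+\frac{j-1}{2d}$, so $|A'_{ij}-A^*_{ij}|\le1/K$.

The value of $\lfloor J(j-1)/d\rfloor$ divides the columns into blocks of size at most $2d/J$. Columns of $A'$ in different blocks are ordered entrywise. Within a block, $W_{jk}\le1/(4J^2)$. Hence $\rho(A')\le1/(8J^5)$.

Since $\mathbb E[Z_{ij}Y_{ij}]\ge3/16$, the variable $\langle Z,A'-A^*\rangle$ has mean at least $3/(32J)$. Its variance is at most $1/(K^2nd)$. By Chebyshev's inequality, it is at least $1/(16J)$ except with probability $32J/(nd)\le96/C_0$. On that event,

$$\ell(A')-\ell(A^*)\le\frac1{K^2}-\frac1{8J}+\frac{\mu}{4J^5}\le-\frac5{64J}\le-\frac\nu{40}. \tag{6}$$

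For large $C_0$, (5) and (6) hold together with probability at least $1/2$, and the term $C\psi$ in (5) is at most $\nu/80$.

**Step 2: matrices near $A^*$ cannot compete.** Let $A$ be a global minimizer, with $M$ and $\Delta$ as above. By (5) and (6),

$$3\Delta\ge2\mu\rho(A)+\nu/80. \tag{7}$$

Combined with $\Delta\le6\rho^{1/5}$, this gives $\rho^{1/5}\le\sqrt3\,\nu$ and $\Delta\le11\nu$.

Suppose that $\|A-A^*\|^2\le\eta^3\nu$, where $\eta$ is a small absolute constant. Set $\nu_0=\eta^4/121$ and $\beta=\eta\sqrt\nu$. Let $S$ contain the entries where $|A-A^*|>\beta$ or $|A-M|>\beta$. By Markov's inequality, its density is at most

$$\eta+11\sqrt\nu/\eta\le2\eta.$$

Let $\phi(x)$ be the measure of the set of points in $[0,x]$ that lie within $2\beta$ of a value of $A^*$. This function is non-decreasing and $1$-Lipschitz, and it is bounded by $4K\beta\le44\eta$. Outside $S$, both $A_{ij}$ and $M_{ij}$ are within $2\beta$ of $A^*_{ij}$, so

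$$A_{ij}-M_{ij}=\phi(A_{ij})-\phi(M_{ij}).$$

Apply Lemma 5 with the identity function on $S$, and with $\phi$ on its complement. This yields

$$\Delta\le6\sqrt3\,\big[(4\eta^2)^{1/5}+(44\eta)^{1/5}\big]\nu.$$

For small $\eta$, the right side is less than $\nu/240$, contradicting (7). Thus every global minimizer has error greater than $\eta^3\nu$.

**Step 3: small $\mu$.** If $\mu<\nu_0^{-4}$, use the instance constructed for $\nu_0$. The hypothesis of (b), with a large enough constant, ensures $\nu_0\ge C_0\psi$. Inequality (6) remains true when $\mu$ decreases. Every global minimizer $A$ then satisfies

$$-2\|A-A^*\|\le\ell(A)-\ell(A^*)\le-\nu_0/40.$$

Its error is therefore at least a constant. This proves (b).

### B.3 CONSEQUENCES

Every estimator has worst-case risk at least $cd^{-2/3}$, by the classical argument for isotonic regression. Split the columns into $m=\lceil d^{1/3}\rceil$ nearly equal blocks. Give block $s\in\{0,\dots,m-1\}$ of row $i$ the value $\frac14+\frac{s+\sigma_{is}}{2m}$, where $\sigma_{is}\in\{0,1\}$. Flipping one bit gives Kullback–Leibler divergence $O(d/m^3)=O(1)$, so Assouad's lemma gives risk at least $c/m^2$. Under the hypothesis of (c), we have $\psi\le2d^{-2/3}$. Hence (c) follows from this bound and parts (a) and (b).

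Finally, suppose Theorem 1 held with an exponent $a>1/5$. We may assume $a<1$, since $\rho\le1$. Then (5) would bound the risk by a constant multiple of $\mu^{-a/(1-a)}+\psi$. This contradicts (b) when $\mu$ is large and $n=d\to\infty$. The exponent $1/5$ is therefore optimal. ∎

## C PROOF OF THEOREM 3

### C.1 THE INSTANCE

Let $0<\delta\le\delta_0$, where $\delta_0$ is a small absolute constant, and put $q=\delta^2$. Define

$$A^*_{ij}=\begin{cases}q,&j\le d/2,\\ q(1+\delta),&j>d/2.\end{cases}$$

Suppose $\delta^4\min(n,d)\ge C\log(nd)$. Chernoff bounds and a union bound show that, with probability at least $1-1/(nd)$:

- every row of $Y$ has mean at most $2q$;
- every column of $Y$ has mean within $2\delta q$ of $q$;
- any two distinct columns both equal $1$ in at most $2q^2n$ rows.

Fix such a $Y$. The rest of the argument is deterministic, and all implicit constants are absolute.

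Let $\bar Y$ be the matrix of row means, and let $B=Y-\bar Y$. On matrices with zero row sums, define the norm

$$\|H\|_Y=\max\Big\{\max_{Y_{ij}=1}\frac{|H_{ij}|}{\delta},\ \max_{Y_{ij}=0}\frac{|H_{ij}|}{q}\Big\}.$$

We will show that the iterates keep the form

$$A=\bar Y+\epsilon X,\qquad X=B+H,\qquad \epsilon\ge0,\qquad\|H\|_Y\le1. \tag{8}$$

For such $X$, we have $|X_{ij}|\le3q$ where $Y_{ij}=0$, and $X_{ij}=1+O(\delta)$ where $Y_{ij}=1$.

**Lemma 7.** *Every matrix of the form (8) has error at least $c\delta^6$.*

*Proof.* Subtracting row means is an orthogonal projection. Hence $\|A-A^*\|\ge\|\epsilon X-V\|$, where $V$ is the row-centered version of $A^*$. Its entries satisfy $\delta^3/3\le|V_{ij}|\le\delta^3$.

If $\epsilon\le\delta/18$, then $|\epsilon X_{ij}-V_{ij}|\ge\delta^3/6$ wherever $Y_{ij}=0$. These are at least half of the entries.

If $\epsilon>\delta/18$, then $\epsilon X_{ij}-V_{ij}\ge\delta/40$ wherever $Y_{ij}=1$. These entries have density at least $q/2$. Both cases give the claim. ∎

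### C.2 THE GRADIENT IS NEARLY RADIAL

**Lemma 8.** *For $X$ as in (8), there is $T\in[q/2,2q]$ with $T\le2\overline W(X)$ such that*

$$G(X)=T(X+E),\qquad\|E\|_Y\le C_1\delta,$$

*where $C_1$ is an absolute constant.*

*Proof.* Let

$$T_j=\frac1n\sum_{i:\,Y_{ij}=1}X_{ij}^2=q(1+O(\delta)),\qquad T=\frac1d\sum_jT_j.$$

For $j\ne k$, split the sum defining $W_{jk}(X)$ according to the pair $(Y_{ij},Y_{ik})$.

- There are $O(qn)$ rows of type $(1,0)$, each contributing $X_{ij}^2+O(q)$.
- There are $O(q^2n)$ rows of type $(1,1)$, each contributing $O(1)$.
- Each row of type $(0,0)$ contributes $O(q^2)$.
- Rows of type $(0,1)$ contribute nothing.

Therefore

$$W_{jk}(X)=T_j+O(q^2)=T+O(\delta q). \tag{9}$$

This gives the stated bounds on $T$.

Define $E=G(X)/T-X$, which has zero row sums. Let $\omega_{ijk}=W_{kj}$ if $X_{ij}>X_{ik}$, and $\omega_{ijk}=W_{jk}$ otherwise. Since $X$ has zero row sums, (2) gives

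$$TE_{ij}=\frac1d\sum_{k\ne j}(\omega_{ijk}-T)(X_{ij}-X_{ik}).$$

If $Y_{ij}=0$, then $\frac1d\sum_k|X_{ij}-X_{ik}|=O(q)$. By (9), $E_{ij}=O(\delta q)$.

If $Y_{ij}=1$, the at most $2qd$ indices $k$ with $Y_{ik}=1$ contribute $O(q^2)$ in total. For every other $k$, we have $\omega_{ijk}=W_{kj}$, and the summand is

$$(T_k-T)X_{ij}+O(q^2).$$

The leading terms nearly cancel, because

$$\sum_{k:\,Y_{ik}=0}(T_k-T)=-\sum_{k:\,Y_{ik}=1}(T_k-T)=O(q^2d).$$

Thus $E_{ij}=O(q)=O(\delta^2)$. Together, the two cases give $\|E\|_Y=O(\delta)$. ∎

For $A$ as in (8), we have $G(A)=\epsilon^3G(X)$. Given a stepsize $\gamma$, put

$$\kappa=8\gamma\mu T\epsilon^2,\qquad\theta=1-2\gamma-\kappa.$$

Lemma 8 gives

$$A-\gamma\nabla L(A)=\bar Y+(\theta\epsilon+2\gamma)B+\theta\epsilon H-\kappa\epsilon E.$$

When $\theta\ge0$, this equals $\bar Y+\epsilon'(B+H')$, where

$$\epsilon'=\theta\epsilon+2\gamma=\epsilon+2\gamma(1-\epsilon-4\mu T\epsilon^3), \tag{10}$$

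$$\epsilon'\|H'\|_Y\le\theta\epsilon\|H\|_Y+C_1\delta\kappa\epsilon. \tag{11}$$

Since $T\epsilon^2\le2\overline W(A)$, every admissible step has $\theta\ge1/2$.

### C.3 AN INVARIANT OF THE TRAJECTORY

Take $\delta=c_1/\log N$, with $c_1$ small enough that $\delta\le\delta_0$ and $2C_1c_1\le1$. The hypothesis of Theorem 3 supplies the dimension condition of Appendix C.1.

We prove by induction that $A_t=\bar Y+\epsilon_t(B+H_t)$, where

$$\|H_t\|_Y\le2C_1\delta\log(1/\epsilon_t),\qquad 1\ge\epsilon_t\ge\begin{cases}1/(1+4\mu)&\text{in case (a)},\\ 1/(t+1)&\text{in case (b)}.\end{cases} \tag{12}$$

In the ranges covered by the theorem, (12) gives $\epsilon_t\ge1/N$ and hence $\|H_t\|_Y\le1$. So (8) holds, and (10) and (11) apply to the next step. At $t=0$, take $\epsilon_0=1$ and $H_0=0$.

**The scale.** By (10),

$$\epsilon'=\theta\epsilon+(1-\theta)\frac1{1+4\mu T\epsilon^2}.$$

This convex combination preserves the interval $[1/(1+4\mu),1]$. For standard steps, we also have $\kappa\le\epsilon/4$. Then $\epsilon'\ge(1-\kappa)\epsilon\ge\epsilon/(1+\epsilon)$, so $1/\epsilon'\le1/\epsilon+1$.

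**The direction.** The function $F(x)=x\log(1/x)$ is concave, and $F(1)=0$. Put $\sigma=\theta/(1-2\gamma)\le1-\kappa$, so that $\epsilon'=(1-2\gamma)\sigma\epsilon+2\gamma$. Then

$$F(\epsilon')\ge(1-2\gamma)F(\sigma\epsilon)=\theta F(\epsilon)+\theta\epsilon\log(1/\sigma)\ge\theta F(\epsilon)+\kappa\epsilon/2.$$

By (11) and the induction hypothesis,

$$\epsilon'\|H'\|_Y\le2C_1\delta\big(\theta F(\epsilon)+\kappa\epsilon/2\big)\le2C_1\delta F(\epsilon').$$

This proves (12). By Lemma 7, every iterate in the stated ranges has error at least $c\delta^6$, which proves Theorem 3. ∎

## D PROOF OF THEOREM 4

Use the instance of Appendix C.1 with an absolute constant $\delta\le\delta_0$ satisfying $16C_1\delta<1$. Given $\lambda$, let $\epsilon_*\in(0,1]$ solve

$$\epsilon_*+4\mu q\epsilon_*^3=1.$$

Consider a matrix of the form (8) with $\epsilon\le2\epsilon_*$, and a step with $\theta\ge0$. Since $T\le2q$, we have $\kappa\epsilon\le32\gamma$. By (11),

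$$\epsilon'\|H'\|_Y\le\theta\epsilon+32\gamma C_1\delta<\theta\epsilon+2\gamma=\epsilon'. \tag{13}$$

Moreover, (10) and $T\in[q/2,2q]$ imply

$$\epsilon'>\epsilon\ \text{ if }\epsilon\le\epsilon_*/2,\qquad\qquad\epsilon'<\epsilon\ \text{ if }\epsilon\ge3\epsilon_*/2. \tag{14}$$

**Part (a).** Regard $L$ as a continuously differentiable function on $\mathbb R^{n\times d}$. Let $\mathcal A$ be the affine space of matrices with the same row means as $Y$. Let $\mathcal K\subset\mathcal A$ be the compact set of matrices (8) with $\epsilon\in[\epsilon_*/2,2\epsilon_*]$, and let $A$ minimize $L$ on $\mathcal K$.

By (13) and (14), for all small $\gamma>0$ the matrix $A-\gamma\nabla L(A)$ lies in the interior of $\mathcal K$ relative to $\mathcal A$. A nonzero gradient would contradict minimality, so $\nabla L(A)=0$. It follows that $A$ itself is an interior point, and hence a local minimizer on $\mathcal A$.

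Adding constants to the rows of a matrix in $\mathcal A$ leaves $R$ unchanged and cannot decrease its distance to $Y$. Thus $A$ is a local minimizer on all of $\mathbb R^{n\times d}$.

It remains to check that $A\in\mathcal C$. Stationarity reads $A=Y-4\mu G(A)$. At a largest entry of a row, (2) gives $G(A)_{ij}\ge0$, so that entry is at most $1$. Likewise, a smallest entry is at least $0$. Hence $A\in\mathcal C$, and Lemma 7 gives the error bound.

**Part (b).** The starting point $\bar Y$ has the form (8) with $\epsilon=0$ and $H=0$. Since $\epsilon_*\ge1/(1+4\mu)$, a standard step increases $\epsilon$ by at most $2\gamma\le\epsilon_*/4$. By (13), (14) and induction, every iterate has the form (8) with $\epsilon\le2\epsilon_*$. Lemma 7 again gives the error bound. ∎
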